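# Local Minimax Constants in the Uniform Norm and the Radius of White Noise Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact constant of the sup-norm minimax risk over a shrinking uniform neighborhood of a fixed density, within a class of $\beta$-Hölder densities bounded away from zero. The radius is $n^{-c+o(1)}$ and is large compared with the minimax rate. The Korostelev–Nussbaum formula holds at every center if and only if $c\le\{\beta\}/(2\beta+1)$, where $\{\beta\}$ is the fractional part of $\beta$. Otherwise it fails at Baire-almost every center. For $\beta\ge1$ we give a lower bound valid at all centers and show that suitable perfect splines attain it. For integer $\beta$ and for $\beta<3$ we find the exact lower and upper limits of the risk at a generic center.

For $\beta>1/2$ we also show that the white noise approximation with variance frozen at the center holds at all centers if and only if the radius is $o(n^{-1/(4\beta+2)})$. The two requirements on the radius are compatible exactly when $\{\beta\}\ge1/2$.

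## 1 Introduction

The exact constant of the sup-norm minimax risk over a Hölder class was found by Korostelev [7] for regression, by Donoho [4] for white noise, and by Korostelev and Nussbaum [8], [9] for density estimation. Bertin [1] and Gaïffas [5] treated random design, and [5] also restricts the loss to shrinking intervals. In these theorems the risk is maximized over the whole class.

The argument of [8] for smoothness above $1/2$, however, passes through a shrinking neighborhood of a fixed density $f_0$ and uses two local statements. The first is that the experiment is close to white noise with variance $f_0$ (Proposition 1 there). The second is that in white noise the neighborhood carries the full minimax constant, whatever $f_0$ may be (relation (14) there).

We determine the radii for which each statement is true. The radius in the first can be enlarged by a power of $n$. The second depends on the fractional part of the smoothness index, and at the radius used in [8] it fails whenever that index is at least one. Local minimax rates are known to depend on the center under shape constraints, see for instance [3]. We know of no earlier determination of the sup-norm constant at boundary points of a Hölder class.

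Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$. Fix $\beta>0$, $L>0$ and $0<b<1$, and write
$$\beta=k+\alpha,\qquad k\text{ an integer},\quad 0\le\alpha<1 .$$
For $\alpha>0$ let $\mathcal H$ be the set of functions on $[0,1]$ with $|\phi(x)-\phi(y)|\le L|x-y|^\alpha$. For $\alpha=0$ let it be the set of functions with $|\phi|\le L$ a.e. The class considered in [8] is
$$\Sigma=\Big\{f:\ \int_0^1f=1,\ f\ge b,\ f^{(k)}\in\mathcal H\Big\},$$
where the derivative is understood weakly if $\alpha=0$. By the Arzelà–Ascoli theorem, $\Sigma$ is compact in $C^k$ if $\alpha>0$ and in $C^{k-1}$ if $\alpha=0$. Uniform convergence in $\Sigma$ therefore implies convergence in these spaces.

Let $\Sigma_0$ be the class of functions on the real line whose $k$-th derivative satisfies the same condition with $L=1$. Put
$$A_\beta=\max\{g(0):g\in\Sigma_0,\ \|g\|_2\le1\},\qquad C(v)=A_\beta\Big(\frac{2vL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}. \tag{1}$$
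Let $h=(\log n/n)^{1/(2\beta+1)}$ and $\psi_n=h^\beta$. The global constant of [8] is $C(B_*)$, where $B_*=\max_{f\in\Sigma}\|f\|_\infty$.

We consider neighborhoods $U_n(f_0)=\{f\in\Sigma:\|f-f_0\|_\infty\le\gamma_n\}$ of $f_0\in\Sigma$, where
$$\gamma_n\to0,\qquad \gamma_n/\psi_n\to\infty,\qquad \gamma_n=h^{\lambda+o(1)}\ \text{ for some }\lambda\in[0,\beta]. \tag{2}$$
Let $I\subset[0,1]$ be a closed interval of positive length, and $\|\cdot\|_I$ the sup-norm on $I$. Let $w$ be bounded, continuous and nondecreasing, with $w(0)=0$. The local minimax risk is
$$r_n(f_0)=\inf_{\hat f}\sup_{f\in U_n(f_0)}E_f\,w\big(\psi_n^{-1}\|\hat f-f\|_I\big).$$
Put $B=\max_If_0$, and for $\nu=1,2,\dots$ define
$$\theta_\nu=\min\Big\{1,\Big(1-\frac{\lambda-\alpha}{\nu}\Big)_+\Big\}. \tag{3}$$
For $k\ge1$ put $p=\min(k,2)$ and
$$V_\nu=\max\Big\{\theta_\nu B,\ \theta_k\max_{I\cap\{0,1\}}f_0\Big\},$$
a maximum over the empty set being zero.

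**Theorem 1.** *Assume (2). For every $f_0\in\Sigma$ we have $\limsup r_n(f_0)\le w(C(B))$. If $\lambda\le\alpha$, which is automatic for $\beta<1$, then*
$$\lim_{n\to\infty}r_n(f_0)=w(C(B)). \tag{4}$$
*If $\beta\ge1$, then for every $\lambda$*
$$\liminf_{n\to\infty}r_n(f_0)\ge w(C(V_1)). \tag{5}$$

**Theorem 2.** *Let $\beta\ge1$, and fix $I$, $w$ and radii satisfying (2). For all $f_0$ outside a set of first category in $(\Sigma,\|\cdot\|_\infty)$,*
$$\limsup_{n\to\infty}r_n(f_0)=w(C(B)),\qquad w(C(V_p))\le\liminf_{n\to\infty}r_n(f_0)\le w(C(\theta_kB)).$$
*If $\beta$ is an integer or $\beta<3$, the lower limit equals $w(C(V_p))$.*

For $\lambda>\alpha$ we have $\theta_k<1$. Hence, for strictly increasing $w$, relation (4) holds at every center if and only if $\lambda\le\alpha$. For $\lambda>\alpha$ the risk at a generic center does not even converge. For noninteger $\beta>3$ we leave open the exact position of the generic lower limit between the two bounds.

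The radius in [8] is $(n^{1/4}\log n)^{-1}$ with $\beta>1/2$. It has $\lambda=(2\beta+1)/4$, so that $\lambda\le\alpha$ only for $\beta<1$. As an example take $\beta=1$, $L\le2(1-b)$ and $I=[0,1]$. The maximum $B_*$ is attained only by $f_0(x)=1+L(1/2-x)$ and by its mirror image. By Theorem 4 below, the local constant at these two densities is $4^{-1/3}C(B_*)$.

The sample enters the proofs of these results only through Lemmas 1 and 2, whose Gaussian versions are immediate. They therefore also hold in white noise of constant variance $\sigma^2$, with $\sigma^2$ replacing the values of $f_0$ in the constants. Thus (14) of [8] needs a restriction on $f_0$ when $\beta\ge1$. The global theorems of [8], [9] are not affected.

The numbers (3) arise as follows. The constant depends on the logarithm of the number of bumps of width $h$ whose signs can be chosen freely. If $f_0$ exhausts the Hölder condition, it must be moved to make room for them. For $k\ge1$, room on an interval of length $m$ costs a displacement of order $m^\nu h^\alpha$. Here $\nu=1$ in general, $\nu=k$ at the ends of $[0,1]$, and $\nu=p$ where the changes can be made to cancel. Thus about $h^{-\theta_\nu}$ bumps fit into $U_n(f_0)$.

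Section 2 treats the white noise approximation, and Section 3 proves Theorem 1. Section 4 computes the risk at perfect splines and shows that (5) is sharp. Section 5 proves Theorem 2.

## 2 The Radius of Equivalence of Density and Regression Experiments

Let $\Delta_n(f_0)$ be the Le Cam distance between the density experiment and the experiment
$$dY(x)=f(x)\,dx+(f_0(x)/n)^{1/2}\,dW(x),\qquad 0\le x\le1, \tag{6}$$
both with parameter set $U_n(f_0)$. Here $W$ is a standard Wiener process.

We use Nussbaum's theorem [14]. It states that, over the densities in a Hölder ball of exponent greater than $1/2$ with a fixed positive lower bound, the density experiment is asymptotically equivalent to
$$dZ(x)=2\sqrt{f(x)}\,dx+n^{-1/2}\,dW(x). \tag{7}$$
Rates for this approximation are given in [15]. The question here is how far the variance can be frozen.

**Theorem 3.** *Let $\beta>1/2$ and let $\gamma_n>0$ be any sequence. If $n^{1/(4\beta+2)}\gamma_n\to0$, then $\sup_{f_0\in\Sigma}\Delta_n(f_0)\to0$. Otherwise $\Delta_n(f_0)$ does not tend to zero for $f_0\equiv1$.*

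**Proof.** It suffices to compare (6) with (7). We use sample splitting as in [14], [13], and a comparison of Bayes risks as in [2].

*The upper bound.* After division by $\sqrt{f_0}$, model (6) has the same noise as (7). The drifts then differ by $D(f)=2\sqrt f-f/\sqrt{f_0}$. For fixed $x$, the derivative of $y\mapsto2\sqrt y-y/\sqrt{f_0(x)}$ is $O(\gamma_n)$ on the range $y\ge b$, $|y-f_0(x)|\le\gamma_n$.

Each model is equivalent to two independent copies of itself with $n$ replaced by $n/2$. One copy of either kind yields an estimator $\hat f$ with values in the above range and
$$E_f\|\hat f-f\|_2^2=O(n^{-2\beta/(2\beta+1)}),$$
uniformly in $f$ and $f_0$. Indeed, $f$ and $\sqrt f$ lie in fixed Hölder balls of order $\beta$, so one can estimate the relevant function by a kernel method and truncate.

Add or subtract $D(\hat f)\,dx$ in the other copy, so as to change its kind. The total variation error is at most a constant times
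$$\sqrt n\,E_f\|D(\hat f)-D(f)\|_2=O(n^{1/(4\beta+2)}\gamma_n).$$
Two such steps turn either model into the other.

*The lower bound.* Put $N=\lfloor n^{1/(2\beta+1)}\rfloor$. Along a subsequence we have $\gamma_n\ge2\epsilon$, where $\epsilon=cN^{-1/2}$ and $c>0$ is fixed. Choose a smooth $\zeta$ with $\int\zeta=0$, $|\zeta|\le1$ and $\zeta=1$ on $[0,1/3]$. Choose a sufficiently small smooth $q_0\ne0$ with support in $(0,1)$ and integral zero. Put $q_j(x)=N^{-\beta}q_0(3Nx-j+1)$. Since $N^{-\beta}=o(\epsilon)$, the functions
$$f_\sigma=1+\epsilon\zeta+\sum_{j=1}^N\sigma_jq_j,\qquad\sigma\in\{-1,1\}^N,$$
belong to $U_n(1)$ for large $n$ in the subsequence.

On this family each Gaussian model consists of $N$ independent testing problems. The numbers $d=\sqrt n\|q_1\|_2$ have a positive finite limit. With $\Phi$ the standard normal distribution function, the Bayes errors for one sign in (6) and (7) are
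$$\pi=\Phi(-d),\qquad \pi'=\Phi\big(-d(1+\epsilon)^{-1/2}(1+O(N^{-2\beta}))\big).$$
Hence $\sqrt N(\pi'-\pi)$ has a positive limit.

Take the uniform prior on $\sigma$. Let the loss be one if more than $N\pi$ signs are estimated wrongly, and zero otherwise. The signs are independent given the data, so coordinatewise maximum likelihood is a Bayes rule. The Bayes risks are $P(\mathrm{Bin}(N,\pi)>N\pi)$ and $P(\mathrm{Bin}(N,\pi')>N\pi)$. By the central limit theorem the first tends to $1/2$ and the second to a larger number. □

**Corollary.** *Let $\beta>1/2$ and let $w$ be strictly increasing. There are radii satisfying (2) for which both (4) and $\Delta_n(f_0)\to0$ hold at every $f_0\in\Sigma$ if and only if $\alpha\ge1/2$.*

**Proof.** By Theorems 2 and 3, the two properties require $1/2\le\lambda\le\alpha$. If $\alpha\ge1/2$, take $\gamma_n=n^{-1/(4\beta+2)}/\log n$ and apply Theorems 1 and 3. □

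## 3 Asymptotics of the Local Risk at an Arbitrary Center

From now on (2) is assumed. We need the following result on optimal recovery, due to Donoho [4] and Leonov [10], [11]; see also [5, Section 3.2 and Appendix A]. The maximum in (1) is attained by a compactly supported function $g$, and the kernel $K_0=g/\int g$ satisfies
$$\Big|\int K_0u-u(0)\Big|\le A_\beta-\|K_0\|_2\qquad\text{for all }u\in\Sigma_0. \tag{8}$$
For $v>0$ put $a=a(v)=\big(2v/((2\beta+1)L^2)\big)^{1/(2\beta+1)}$. Then
$$A_\beta L(ah)^\beta=C(v)\psi_n,\qquad nL^2(ah)^{2\beta+1}=\frac{2v\log n}{2\beta+1}=(2v+o(1))\log\frac1h. \tag{9}$$

**The upper bound.** Call a set *$\tau$-small* if it can be covered by at most $h^{-\tau}$ intervals of length $h$. "With high probability" means with probability tending to one uniformly over $f\in U_n(f_0)$. The kernel average with kernel $K$ and bandwidth $\eta$ is
$$\hat K_\eta(t)=\frac1{n\eta}\sum_{i=1}^nK\Big(\frac{X_i-t}\eta\Big).$$

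**Lemma 1.** *Let $K$ be Hölder continuous with compact support, and let $\eta=h^{1+o(1)}$. Let $J\subset[0,1]$ be a closed interval, $\tau>0$ and $v>\tau\max_Jf_0$. Let $T\subset J$ be a nonrandom $\tau$-small set, which may depend on $n$ and $f$. Then with high probability*
$$\sup_T|\hat K_\eta-E_f\hat K_\eta|\le\|K\|_2\Big(\frac{2v\log n}{(2\beta+1)n\eta}\Big)^{1/2}.$$

**Proof.** Choose $\epsilon>0$ and $v'<v$ with $v'>(\tau+\epsilon)\max_Jf_0$. The set $T$ has an $h^{1+\epsilon}$-net of size $O(h^{-\tau-\epsilon})$. At each point of $J$ the variance is at most $(\max_Jf_0+o(1))\|K\|_2^2/(n\eta)$, and $n\eta/\log n\to\infty$. Bernstein's inequality and a union bound give the assertion on the net, with $v'$ in place of $v$.

An increment over a distance $O(h^{1+\epsilon})$ has a variance bound smaller by a power of $n$. By Bernstein's inequality again, the increments from the net to any grid of polynomial size in $T$ are uniformly $o((\log n/(n\eta))^{1/2})$ with high probability. If this grid is fine enough, the remaining oscillation is negligible by the Hölder continuity of $K$. □

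**Proposition 1.** *For each $v>0$ there is an estimator $f_v^*$ such that, for all $J,\tau,T$ as in Lemma 1, $\sup_T|f_v^*-f|\le C(v)\psi_n$ with high probability.*

**Proof.** Use the kernel $K_0$ with bandwidth $ah$ wherever its window lies in $[0,1]$. Every $f\in\Sigma$ extends to a member of $L\Sigma_0$, so by (8) the bias is at most $L(ah)^\beta(A_\beta-\|K_0\|_2)$. By Lemma 1 and (9), the stochastic term on $T$ is at most $L(ah)^\beta\|K_0\|_2$. The sum is $C(v)\psi_n$.

Two boundary intervals of length $O(h)$ remain. There use a smooth one-sided kernel which reproduces polynomials of degree $k$, with bandwidth $\epsilon h$. For small fixed $\epsilon$ the bias is below $C(v)\psi_n/2$. These intervals are $\tau$-small for every $\tau>0$ when $n$ is large, so the stochastic term is $o(\psi_n)$ by Lemma 1. □

**The lower bound.** The first lemma is a form of the hypercube argument of [7], [8].

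**Lemma 2.** *Let $\bar f\ge b$ be a density, and let $q_1,\dots,q_N$ have disjoint supports and integral zero. All of them may depend on $n$. Suppose that $N\to\infty$, $\max_j\|q_j\|_\infty\to0$, and $n\int q_j^2/\bar f\le2c\log N$ for all $j$ and a fixed $c<1$. Under the uniform prior on $\sigma\in\{-1,1\}^N$, the largest probability of recovering $\sigma$ from $n$ observations with density $\bar f+\sum\sigma_jq_j$ tends to zero.*

**Proof.** We may replace the sample by a Poisson sample of mean size $n'=n+n^{2/3}$, since this contains $n$ points with probability tending to one. The best probability of recovery is then $\prod_j(1-e_j)$, where $e_j$ is the Bayes error for the $j$-th sign.

On the support of $q_j$, let $Q$ be the Poisson law with intensity $n'(\bar f^2-q_j^2)^{1/2}$. The log-likelihood ratio $\Lambda$ of the two signs is the sum of $\log((\bar f+q_j)/(\bar f-q_j))$ over the observed points, and
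$$2e_j=\exp\Big(-n'\int\big(\bar f-(\bar f^2-q_j^2)^{1/2}\big)\Big)\,E_Qe^{-|\Lambda|/2}.$$
The first factor is at least $N^{-c-o(1)}$. Further,
$$E_Q\Lambda=n'\int\big(2q_j+O(|q_j|^3/\bar f^2)\big)=o(\log N),\qquad \mathrm{Var}_Q\Lambda=O(\log N).$$
Jensen's inequality gives $e_j\ge N^{-c-o(1)}$ uniformly in $j$. Hence the product tends to zero. □

To make room for the bumps when $\alpha>0$, we use the strict concavity of $t^\alpha$. Given $\phi\in\mathcal H$, call $x$ *$(m,s)$-high* if
$$\phi(x)-\phi(y)\ge L|x-y|^\alpha-s\qquad\text{for some }y\text{ with }|y-x|\ge m.$$
Call it *$(m,s)$-low* if the same holds for $-\phi$. Then
$$\text{no point is both high and low if }\ 2s<(2-2^\alpha)Lm^\alpha. \tag{10}$$
Indeed, suppose there are two witnesses, at distances $d,d'\ge m$ from $x$. The Hölder condition between them gives $2s\ge L(d^\alpha+d'^\alpha-(d+d')^\alpha)$, and the right side increases in $d$ and $d'$.

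**Lemma 3.** *There is $\kappa=\kappa(\alpha)\ge1$ with the following property. Let $\phi\in\mathcal H$, and let $[t_j-\kappa\delta,t_j+\kappa\delta]$, $j\le N$, be disjoint subintervals of $[0,1]$. Then there is $\phi_1$, equal to $\phi$ outside these intervals, with $|\phi_1-\phi|\le6L\delta^\alpha$, such that*
$$\phi_1+\sum_j\chi_j\in\mathcal H$$
*whenever each $\chi_j\in\mathcal H$ vanishes outside $(t_j-\delta,t_j+\delta)$. For $\phi=0$ one can take $\phi_1=0$.*

**Proof.** If $\alpha=0$, take $\kappa=1$ and replace $\phi$ by zero on the intervals.

Let $\alpha>0$, and by scaling let $L=1$. Put $s=3\delta^\alpha$ and $\kappa^\alpha=25/(2-2^\alpha)$. Define $l_j=\phi(t_j)-s$ if $t_j$ is $(\kappa\delta,4s)$-high, $l_j=\phi(t_j)+s$ if it is $(\kappa\delta,4s)$-low, and $l_j=\phi(t_j)$ otherwise. By (10) this is unambiguous. The definition gives
$$|l_j-\phi(y)|\le|y-t_j|^\alpha-s\qquad\text{for }|y-t_j|\ge\kappa\delta. \tag{11}$$
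We also have
$$|l_i-l_j|\le|t_i-t_j|^\alpha-2s\qquad\text{for }i\ne j. \tag{12}$$
Indeed, if $\phi(t_i)-\phi(t_j)\ge|t_i-t_j|^\alpha-4s$, then $t_i$ is high and $t_j$ is low, so this difference is reduced by $2s$. Otherwise it is increased by at most $2s$.

Put $\omega_j(x)=(|x-t_j|^\alpha-s)_+$ and
$$u_-=\max_j(l_j-\omega_j),\qquad u_+=\min_j(l_j+\omega_j),\qquad \phi_1=\max(u_-,\min(\phi,u_+)).$$
These functions belong to $\mathcal H$. By (12), $u_-\le u_+$, so $|\phi_1-l_j|\le\omega_j$ for every $j$. By (11), $\phi_1=\phi$ outside the intervals. Since $|\phi-l_j|\le\omega_j+2s$, we have $|\phi_1-\phi|\le2s$. If $\phi=0$, all $l_j$ vanish, and so does $\phi_1$.

Let $\chi=\sum\chi_j$, so that $|\chi|\le\delta^\alpha$. The Hölder condition for $\phi_1+\chi$ needs checking only for pairs $x,y$ with $|x-t_j|<\delta$ for some $j$. Then $\phi_1(x)=l_j$. If $\omega_j(y)=0$, the increment of $\phi_1+\chi$ equals that of $\chi_j$. If $\omega_j(y)>0$, its absolute value is at most
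$$|y-t_j|^\alpha-s+2\delta^\alpha\le|y-x|^\alpha.\qquad\square$$

Write $\phi=f_0^{(k)}$. Call a set $G$ *flexible* for $f_0$ if there is $c>0$ with the following property. For every small $m$ there are $x\in G$ and $\phi_\pm\in\mathcal H$ such that
$$\phi_-\le\phi\le\phi_+,\qquad \phi_\pm=\phi\ \text{ outside }[x-m,x+m],\qquad \|\phi_\pm-\phi\|_1\ge cm^{1+\alpha}. \tag{13}$$

**Proposition 2.** *Let $G\subset I$. The bound $\liminf r_n(f_0)\ge w(C(\theta\inf_Gf_0))$ holds in each of the following cases.*

*(a) $G$ is a single point and $\theta=\theta_1$.*

*(b) $k\ge1$, $G=\{0\}$ or $G=\{1\}$, and $\theta=\theta_k$.*

*(c) $k\ge2$, $G$ is flexible, and $\theta=\theta_2$.*

*(d) $\theta=1$, $G=\{x\}$, and $\phi+\chi\in\mathcal H$ for every $\chi\in\mathcal H$ vanishing outside a fixed neighborhood of $x$.*

**Proof.** We may assume $\theta>0$. Fix $0<\tau<\theta$ and $0<v<\tau\inf_Gf_0$. Put $N=\lfloor h^{-\tau}\rfloor$ and $m=h^{1-\tau}$. If $\theta=\theta_\nu$, then $\nu(1-\tau)+\alpha>\lambda$, so that
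$$m^\nu h^\alpha\log n=o(\gamma_n). \tag{14}$$
For fixed $R>1$ let
$$q(x)=\frac{g(x)-R^{-1}g(x/R)}{1+R^{-1/2}}.$$
This function has compact support, $\int q=0$, $\|q\|_2\le1$, and $q\in\rho\Sigma_0$ for some $\rho<1$. Moreover $q(0)\to A_\beta$ as $R\to\infty$.

Let $x_n$ be the point of $G$; in case (c), let it be the point supplied by (13) at scale $m\log n$. Put
$$q_j(x)=L(ah)^\beta q\Big(\frac{x-t_j}{ah}\Big),\qquad j\le N.$$
Each $q_j$ vanishes outside $(t_j-\delta,t_j+\delta)$, where $\delta$ is a constant multiple of $h$. Choose the $t_j$ so that the intervals of Lemma 3 are disjoint, lie in $I$, and are within $O(m)$ of $x_n$. The function $e=\phi_1-\phi$ is then $O(h^\alpha)$ and is supported within $O(m)$ of $x_n$.

We construct $\phi_2$ and $\epsilon=\epsilon_n\to0$ such that
$$\phi_2+(1-\epsilon)\sum\chi_j\in\mathcal H,\qquad \phi_2-\phi=F^{(k)},\qquad\|F\|_\infty=o(\gamma_n), \tag{15}$$
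for all $\chi_j$ as in Lemma 3.

In cases (a) and (b) take $\phi_2=\phi_1$ and $\epsilon=0$. If $k=0$, then $F=e=O(\psi_n)$. If $k\ge1$, repeated integration gives $F=O(mh^\alpha)$. In case (b), integrate from the opposite end of $[0,1]$ to obtain $F=O(m^kh^\alpha)$. Now use (2) and (14).

In case (c) take $\phi_2=(1-\epsilon)\phi_1+\epsilon\phi_\pm$, choosing the sign and $\epsilon$ so that $\int(\phi_2-\phi)=0$. By (13),
$$\epsilon=O\big(mh^\alpha/(m\log n)^{1+\alpha}\big)\to0,\qquad\|\phi_2-\phi\|_1\le2\|e\|_1=O(mh^\alpha).$$
The first primitive of $\phi_2-\phi$ is thus $O(mh^\alpha)$ and vanishes outside an interval of length $O(m\log n)$. Further integration gives $F=O(m^2h^\alpha\log n)$, and (14) applies. The inclusion in (15) follows from the convexity of $\mathcal H$.

In case (d) take $\phi_2=\phi$, $\epsilon=0$ and $F=0$. This is admissible for large $n$ because $\sum\chi_j\in\mathcal H$, by the last assertion of Lemma 3.

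Now put $\mu=(2\|F\|_\infty+\|q_1\|_\infty)/(1-b)=o(\gamma_n)$ and
$$\bar f=(1-\mu)\Big(f_0+F-\int F\Big)+\mu,\qquad f_\sigma=\bar f+\sum_j\sigma_jq_j.$$
Each $f_\sigma$ has integral one, is at least $b$, and is within $o(\gamma_n)$ of $f_0$. Once $(1-\mu)(1-\epsilon)\ge\rho$, (15) gives $f_\sigma^{(k)}\in\mathcal H$. Hence $f_\sigma\in U_n(f_0)$ for large $n$.

By (9) and the choice of $v$, Lemma 2 applies. An estimator with error on $I$ less than $q_j(t_j)=C(v)\psi_nq(0)/A_\beta$ recovers all the signs. Therefore
$$\liminf r_n(f_0)\ge w\big(C(v)q(0)/A_\beta\big).$$
Let $R\to\infty$, $v\uparrow\tau\inf_Gf_0$ and $\tau\uparrow\theta$. □

**Proof of Theorem 1.** For the upper bound apply Proposition 1 with $T=J=I$, $v>B$ and $1<\tau<v/B$, and let $v\downarrow B$. The lower bounds follow from parts (a) and (b) of Proposition 2, since $\theta_1=1$ for $\lambda\le\alpha$. □

## 4 The Case of Perfect Splines

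Let $k\ge1$. For $\alpha=0$, a density $f_0\in\Sigma$ is a *perfect spline* if $f_0^{(k)}=\pm L$, with sign changes at finitely many points of $(0,1)$, the *knots*. In this case $[0,1]$ is regarded as a single *piece*.

For $\alpha>0$, we call $f_0\in\Sigma$ a perfect spline if $[0,1]$ splits into finitely many intervals, the pieces, on each of which
$$f_0^{(k)}(x)=f_0^{(k)}(z)\pm\frac L2\,\mathrm{sgn}(x-z)\,|2(x-z)|^\alpha, \tag{16}$$
where $z$ is the midpoint of the piece. The midpoints are the knots, and the common endpoints of adjacent pieces are the *junctions*. The functions (16) are classical extremals of the Korneichuk–Stechkin lemma, see [6]. Lemma 7 below shows that perfect splines are dense in $\Sigma$.

Put $\nu(x)=k$ at $0$, at $1$ and at the junctions, $\nu(x)=p$ at the knots, and $\nu(x)=1$ elsewhere.

**Theorem 4.** *Let $\beta\ge1$, assume (2), and let $f_0$ be a perfect spline. Put $V=\max_{x\in I}\theta_{\nu(x)}f_0(x)$. Then $\limsup r_n(f_0)\le w(C(V))$. Moreover,*
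$$\lim_{n\to\infty}r_n(f_0)=w(C(V))$$
*if $\beta$ is an integer, or $\beta<2$, or $I$ contains no junction, or $\max_If_0$ is attained at a point of $I\cap\{0,1\}$.*

**Remark.** The bound (5) is therefore attained on every interval which avoids the knots and junctions. It is also attained on $I=[0,1]$ for every $\beta\ge1$. For $k=1$ any perfect spline will do. For $k\ge2$, take one close to a strictly decreasing linear density in $\Sigma$. It is then close in $C^1$, so its maximum is at $0$.

**Proof. The upper bound.** For $f\in U_n(f_0)$ put $u=f-f_0$. We measure the room which $f$ leaves in the Hölder condition by a function $s_f\ge0$.

If $\alpha=0$, let $\varsigma=\mathrm{sgn}f_0^{(k)}$ and
$$s_f=L-\varsigma f^{(k)}=-\varsigma u^{(k)}.$$
If $\alpha>0$ and $x$ lies in the piece with midpoint $z$, let $x^*=2z-x$ and $\varsigma(x)=\mathrm{sgn}(f_0^{(k)}(x)-f_0^{(k)}(z))$. Put
$$s_f(x)=L|x-x^*|^\alpha-\varsigma(x)\big(f^{(k)}(x)-f^{(k)}(x^*)\big)=-\varsigma(x)\big(u^{(k)}(x)-u^{(k)}(x^*)\big).$$
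On a piece $[x',x'']$ define the weight
$$M(x)=\big((x-x')(x''-x)\big)^{k-1}\prod_z|x-z|^{p-1},$$
where the product is over the knots in that piece. Near any point $x_0$ we have $M(x)\ge c|x-x_0|^{\nu(x_0)-1}$ with some $c>0$.

**Lemma 4.** *Uniformly over $f\in U_n(f_0)$, $\int_0^1s_fM=O(\gamma_n)$.*

**Proof.** Over a piece the integral equals $-\int\varsigma Mu^{(k)}$ if $\alpha=0$. It equals twice this if $\alpha>0$, because $\varsigma M$ is then odd about the midpoint.

For $k=1$, $\varsigma M$ is a step function, so the integral is a fixed linear combination of values of $u$. For $k\ge2$, $\varsigma M$ is a polynomial with zeros of order $k-1$ at both ends of the piece. After $k$ integrations by parts no derivative of $u$ remains. In both cases the integral is $O(\|u\|_\infty)$. □

We choose between two bandwidths at each point, in the spirit of [12]. The choice is based on an estimate of $s_f$. Since $s_f$ is nonnegative, it can be averaged over a long window without cancellation, and this makes the choice reliable.

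Let $S$ be the finite set of knots and ends of pieces. Put
$$\bar h=h\log n,\qquad d_n=h\exp(\sqrt{\log n}),\qquad \xi=\psi_n(\log n)^{-1/4}.$$
Call $t$ *regular* if $\mathrm{dist}(t,S)\ge d_n$. Let $K_1$ be a smooth kernel supported in $[-1,1]$ which reproduces polynomials of degree $k$. Let $K_2\ge0$ be smooth, even, supported in $[-2,2]$, and at least one on $[-1,1]$. With $\mathbb P_n$ the empirical measure, define for regular $t$
$$\tilde f(t)=f_0(t)+\frac1{\bar h}\int K_1\Big(\frac{x-t}{\bar h}\Big)(d\mathbb P_n-f_0\,dx),\qquad R_f(t)=\bar h^{k-1}\int K_2\Big(\frac{x-t}{\bar h}\Big)s_f(x)\,dx.$$

By Taylor's formula, the bias of $\tilde f(t)$ is at most a constant times
$$\bar h^{k-1}\inf_c\int_{t-\bar h}^{t+\bar h}|u^{(k)}-c|. \tag{17}$$
For $\alpha=0$ this is at most $R_f(t)$. For $\alpha>0$ and $x,y\in[t-\bar h,t+\bar h]$, comparison with the value at $x^*$ gives
$$\varsigma(t)\big(f^{(k)}(y)-f^{(k)}(x)\big)\le s_f(x)+L|y-x^*|^\alpha-L|x-x^*|^\alpha\le s_f(x)+O(\bar hd_n^{\alpha-1}).$$
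The same holds with $x,y$ interchanged, and also for $f_0$, where $s_{f_0}=0$. Hence
$$|u^{(k)}(y)-u^{(k)}(x)|\le s_f(x)+s_f(y)+O(\bar hd_n^{\alpha-1}).$$
In (17) take $c=u^{(k)}(y)$, where $y$ minimizes $s_f$ on the window. Since $\bar h^{k+1}d_n^{\alpha-1}=o(\psi_n)$, we obtain in all cases
$$|E_f\tilde f(t)-f(t)|=O(R_f(t))+o(\psi_n), \tag{18}$$
uniformly over $f\in U_n(f_0)$ and regular $t$.

Integration by parts shows that, up to a known sign, $R_f(t)$ equals $\bar h^{-1}\int K_2^{(k)}((x-t)/\bar h)\,u(x)\,dx$ if $\alpha=0$. If $\alpha>0$, it equals the difference of two such terms, at $t$ and at $t^*$. Replacing $u\,dx$ by $d\mathbb P_n-f_0\,dx$ gives an unbiased estimator $\hat R(t)$. By Lemma 1, with high probability the stochastic terms of $\hat R$ and $\tilde f$ are uniformly $O(\psi_n/\sqrt{\log n})=o(\xi)$.

Fix $v>V$. Our estimator equals $\tilde f(t)$ if $t$ is regular and $\hat R(t)\le2\xi$, and equals $f_v^*(t)$ otherwise. With high probability the first choice is made only where $R_f\le3\xi$, and there its error is $o(\psi_n)$ by (18). With high probability the second choice is made only on the nonrandom set
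$$T_f=\{t\text{ not regular}\}\cup\{t\text{ regular}:R_f(t)>\xi\}.$$

**Lemma 5.** *Every $x_0\in[0,1]$ has a neighborhood $J$ with the following property. For each $\tau>\theta_{\nu(x_0)}$ and all large $n$, the set $T_f\cap J$ is $\tau$-small for every $f\in U_n(f_0)$.*

**Proof.** Write $\nu=\nu(x_0)$. The case $\theta_\nu=1$ is trivial. Otherwise put $m=h^{1-\theta_\nu}$, so that $h^\lambda\le m^\nu h^\alpha$ by (3). The nonregular points and the points within $m+2\bar h$ of $x_0$ are covered by $h^{-\theta_\nu-o(1)}$ intervals of length $h$.

Among the other points of $T_f\cap J$ choose a maximal $4\bar h$-separated set, of size $N$. The windows $(t-2\bar h,t+2\bar h)$ around its points are disjoint. If $J$ is small enough, on each of them $M\ge cm^{\nu-1}$ and $\int s_f\ge c\,\xi\bar h^{1-k}$. Lemma 4 gives
$$N=O\big(\gamma_nm^{1-\nu}\bar h^{k-1}/\xi\big)\le h^{\lambda-1-\alpha-o(1)}m^{1-\nu}\le h^{-\theta_\nu-o(1)}.$$
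By maximality, $O(N\log n)$ further intervals of length $h$ complete the cover. □

Cover $I$ by finitely many such neighborhoods of points $x_0\in I$, chosen so small that $\theta_{\nu(x_0)}\max_Jf_0<v$. Proposition 1 applies to each $T_f\cap J$. Thus the error of our estimator on $I$ is at most $C(v)\psi_n$ with high probability. Letting $v\downarrow V$ proves the upper bound.

**The lower bound.** We need the first assertion of the next lemma. The second will be used in Section 5.

**Lemma 6.** *Let $z$ be a knot of a perfect spline $f_1$. Then $\{z\}$ is flexible for $f_1$. For every small $d>0$, the interval $G=[z-d,z+d]$ is flexible for all $f_0$ in some neighborhood of $f_1$ in $\Sigma$.*

**Proof.** Let $\alpha=0$. If $\phi$ has mean zero on $[x-m,x+m]$, then (13) holds with $\phi_\pm=\pm L$ on this interval. This applies to $f_1$ at $x=z$. For $f_0$ close to $f_1$, the integrals of $\phi=f_0^{(k)}$ over the two halves of $G$ have opposite signs. For small $m$, the moving average of $\phi$ over $[x-m,x+m]$ therefore takes both signs on $G$. By continuity it vanishes at some $x\in G$.

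Let $\alpha>0$. It suffices to find $x$ such that, with a fixed $c>0$,
$$|\phi(y)-\phi(x)|\le L|y-x|^\alpha-cm^\alpha\qquad\text{for }|y-x|\ge m. \tag{19}$$
Indeed, $\phi_+(y)=\max\{\phi(y),\,\phi(x)+cm^\alpha-L|y-x|^\alpha\}$ then equals $\phi$ outside $[x-m,x+m]$. It exceeds $\phi(y)$ by at least $cm^\alpha-2L|y-x|^\alpha$, which gives the bound on the norm in (13). The function $\phi_-$ is defined symmetrically.

For $\phi=f_1^{(k)}$ and $|y-z|\ge m$, comparison with the values at $z\pm m$ gives
$$|\phi(y)-\phi(z)|\le L(|y-z|+m)^\alpha-\tfrac L2(2m)^\alpha\le L|y-z|^\alpha-(1-2^{\alpha-1})Lm^\alpha.$$
This is (19) at $x=z$.

Taking $m=d$, we see that for $f_0$ close to $f_1$, the function $\phi=f_0^{(k)}$ satisfies
$$|\phi(y)-\phi(z)|\le L|y-z|^\alpha-c'\qquad\text{for }y\notin G, \tag{20}$$
with some $c'>0$. Let $s=(2-2^\alpha)Lm^\alpha/3$, with $m$ so small that $s<c'$. The $(m,s)$-high points and the $(m,s)$-low points form two closed sets, which are disjoint by (10).

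Suppose they cover $G$. By connectedness one of them contains $G$, say the high set. By (20), a witness $y$ for $z$ being high lies in $G$. But $y$ is low, a contradiction. So some $x\in G$ is neither high nor low, and it satisfies (19). □

Proposition 2 and Lemma 6 give $\liminf r_n(f_0)\ge w(C(\theta_{\nu(x)}f_0(x)))$ for every $x\in I$ which is not a junction. For $k=1$, part (a) of the proposition covers the junctions too. In each case listed in Theorem 4, the maximum $V$ is attained at a point covered by these bounds. □

## 5 The Case of a Generic Center

**Lemma 7.** *Let $k\ge1$ and $\epsilon>0$. The perfect splines which have a knot in every subinterval of length $\epsilon$ are dense in $\Sigma$.*

**Proof.** Extend a given density to the line, mollify it, restore its integral by adding a constant, and mix it with the uniform density. This reduces the problem to a smooth $f>b$ with $\phi=f^{(k)}\in\rho\mathcal H$ for some $\rho<1$.

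Divide $[0,1]$ into cells of length $d$. We construct $\phi_d\in\mathcal H$ of perfect spline form, with a knot in each cell, which tends weakly to $\phi$ as $d\to0$. Integrating $k$ times with the initial values of $f$, and adding a constant, then gives perfect splines which tend uniformly to $f$.

If $\alpha=0$, let $\phi_d$ equal $L$ and then $-L$ on each cell, in the proportions which preserve the integral of $\phi$ over the cell.

If $\alpha>0$, split each cell $[x,x+d]$ into two pieces of lengths $d'$ and $d-d'$, where
$$Ld'^\alpha-L(d-d')^\alpha=\phi(x+d)-\phi(x).$$
The right side is $O(d)$, so $d'/d\to1/2$ uniformly. Let $\phi_d$ agree with $\phi$ at the ends of the cells, and let it rise on the first piece and fall on the second according to (16). Then $\phi_d-\phi$ has oscillation at most $(1+o(1))L(d/2)^\alpha$, and it tends to zero uniformly.

It remains to check the Hölder condition on an interval of length $r$. Within a piece it follows from concavity. For other intervals, and small $d$, there are three cases.

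* Suppose $r<0.9d$ and the interval contains no whole piece. It meets two pieces, on which the increments have opposite signs. The total increment is at most $Lr^\alpha$ in absolute value.
* Suppose $r<0.9d$ and the interval contains a whole piece, of length $\ell>0.45d$. The increment over this piece has size $L\ell^\alpha$. The two remaining increments have the opposite sign, and each has size at most $L\ell^\alpha$. The total has size at most $L\ell^\alpha\le Lr^\alpha$.
* Suppose $r\ge0.9d$. The increment has size at most $(1+o(1))L(d/2)^\alpha+\min\{O(r),\rho Lr^\alpha\}$. This is below $Lr^\alpha$, by the first term of the minimum for $r\le\sqrt d$ and by the second for $r>\sqrt d$. □

**Proof of Theorem 2.** Write $r_n(f_0;\gamma)$ to display the radius. If $\|f_0-f_1\|_\infty\le\gamma_n/2$, then
$$r_n(f_1;\gamma_n/2)\le r_n(f_0;\gamma_n)\le r_n(f_1;2\gamma_n). \tag{21}$$
The radii $\gamma_n/2$ and $2\gamma_n$ satisfy (2) with the same $\lambda$. The quantities $B$ and $V_\nu$ are continuous functions of the center.

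*The upper bound for the lower limit.* Put $\nu=p$ if $\alpha=0$, and $\nu=k$ otherwise. For $j\ge1$ consider the set of $f_0$ such that
$$r_n(f_0;\gamma_n)<w(C(V_\nu(f_0)))+1/j\qquad\text{for some }n\ge j.$$
A perfect spline has $V\le V_\nu$. By Theorem 4 with radius $2\gamma_n$ and by (21), it lies in the interior of this set. The interior is thus dense by Lemma 7. Intersecting over $j$, we obtain $\liminf r_n(f_0)\le w(C(V_\nu))$ on a residual set. Note that $V_p\le V_k=\theta_kB$, and that $p=k$ for $\beta<3$.

*The lower bound for the lower limit.* For $k=1$ this is (5). Let $k\ge2$. By Lemmas 6 and 7, each nondegenerate subinterval of $I$ with rational endpoints is flexible for all centers in a dense open set. On a residual set all these subintervals are flexible at once. Parts (b) and (c) of Proposition 2 then give $\liminf r_n(f_0)\ge w(C(V_p))$.

*The upper limit.* Given $f\in\Sigma$, choose an interior point $t$ of $I$ at which $f$ is close to $\max_If$. Apply Lemma 3 to $f^{(k)}$, with the single point $t$ and a small fixed $\delta$. Integrate and mix with the uniform density, as in the proof of Proposition 2. This yields $f_1\in\Sigma$, arbitrarily close to $f$, with $f_1^{(k)}=(1-\mu)\phi_1$.

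If $\chi\in\mathcal H$ vanishes outside $(t-\delta,t+\delta)$, then
$$f_1^{(k)}+\chi=(1-\mu)(\phi_1+\chi)+\mu\chi\in\mathcal H.$$
By Proposition 2(d), $\liminf r_n(f_1;\gamma_n/2)\ge w(C(f_1(t)))$. Together with (21), this shows that for each $j$ the set of $f_0$ with
$$r_n(f_0;\gamma_n)>w(C(B(f_0)))-1/j\qquad\text{for some }n\ge j$$
has dense interior. Hence $\limsup r_n(f_0)\ge w(C(B))$ on a residual set. Theorem 1 gives the reverse inequality. □
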